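# A SHORT PROOF OF TANG'S INEQUALITY FOR ERGODIC TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang's Hoeffding-type inequality concerns bounded functions of a Markov process of order $p$ whose block-averaged marginals converge to the invariant law uniformly and summably in total variation. It is proved here, with a slightly better constant, by a one-line induction from Hoeffding's lemma. No Poisson equation or martingale is used. A variant of the induction gives an exponent whose denominator is linear, rather than quadratic, in the ergodicity constant.

*Key words and phrases.* Hoeffding's lemma, Markov processes of order $p$, first-step analysis, exponentially consistent tests.

## 1. Introduction

Hoeffding (1963) showed that a sum of independent bounded random variables has Gaussian tails. Glynn and Ormoneit (2002) obtained such a bound for uniformly ergodic Markov chains, and Tang (2007) for Markov processes of order $p$ under conditions (1) and (2) below. Both proofs solve a Poisson equation, split the sum into a martingale and a remainder, and bound the martingale as in Azuma (1967). The only concentration result needed in this paper is Hoeffding's lemma for a single random variable.

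**Theorem 1** (Hoeffding's lemma). *If $W$ takes values in an interval of length $c$, then for all real $\lambda$,*
$$\mathrm E e^{\lambda W}\le \exp\left(\lambda\,\mathrm EW+\lambda^2c^2/8\right).$$

The idea is to bound the moment generating function of the sum in terms of its mean, *as a function of the starting point*. Conditioning on the first block of $p$ observations then replaces the rest of the sum by its expected value, and Theorem 1 closes the induction.

The shortest earlier route that I know of uses Doob's martingale; see Rio (2000), Djellout, Guillin and Wu (2004, Theorem 2.11) and Moulos (2020). It avoids the Poisson equation. It still has to construct the martingale, bound the conditional range of each increment, and combine conditional exponential estimates. Here those three steps are replaced by the single display (3). The two arguments are related: the variable $W$ in (3) is, after centering, the first Doob increment, and the martingale route can reach the same constant. The gain in Section 3 is therefore one of economy.

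Iterating a one-step exponential estimate is not my idea. Djellout, Guillin and Wu (2004, Proposition 2.10) do so for a function of the final state, and Joulin and Ollivier (2010) for empirical means. Both assume a one-step contraction, which (1) and (2) do not require. Related inequalities under integral probability metrics are given by Chen, Gupta, Sun and Shroff (2023). The short operator proof of Kachaiev (2026) treats a different hypothesis, namely a stationary chain with an $L^2$ spectral gap.

Section 2 gives the assumptions and bounds the expected sums. Section 3 proves the inequality. Section 4, which is not needed for that proof, improves the dependence on the ergodicity constant and applies the result to testing. The Appendix recalls the proof of Theorem 1.

## 2. Assumptions

Let $\{X_n:n\ge 1-p\}$ be a time-homogeneous Markov process of order $p\ge1$ on a measurable space $(\mathcal X,\mathcal B)$, with invariant probability measure $\pi$. Following Herkenrath (2003) and Tang (2007), group the observations into blocks
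$$Y_i=(X_{ip-p+1},\dots,X_{ip}),\qquad i\ge0.$$
The blocks form a time-homogeneous Markov chain. Write $\mathrm E_z$ for expectation when $Y_0=z\in\mathcal X^p$, and $P^n(z;\cdot)$ for the corresponding law of $X_n$. Put
$$\nu_n^z=\frac1p\sum_{j=1}^pP^{np+j}(z;\cdot).$$
Tang's assumptions are
$$\sum_{n=0}^\infty\sup_z\|\nu_n^z-\pi\|<\infty,\tag{1}$$
$$\sum_{n=0}^\infty\sup_{z,z'}\|\nu_n^z-\nu_n^{z'}\|\le R<\infty.\tag{2}$$
As in his proof, the total variation norm is $\|\mu\|=\sup_{|\varphi|\le1}|\mu(\varphi)|$.

Fix a measurable function $g:\mathcal X\to[l,u]$ with $l<u$, and set
$$\bar g=g-\pi(g),\qquad b=u-l,\qquad d=Rpb/2,\qquad c=pb+d.$$
Let $G(x_1,\dots,x_p)=\sum_{j=1}^p\bar g(x_j)$. This function takes values in an interval of length $pb$. The sum over $m\ge0$ blocks and its mean are
$$T_m=\sum_{i=1}^mG(Y_i)=\sum_{i=1}^{mp}\bar g(X_i),\qquad h_m(z)=\mathrm E_zT_m.$$

**Lemma 1.** *Under (1) and (2), all the values $h_m(z)$ lie in one interval $I$ of length at most $d$. Since $h_0=0$, it follows that $h_m\le d$.*

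*Proof.* Let $q_n(z)=\mathrm E_zG(Y_{n+1})=p[\nu_n^z(g)-\pi(g)]$, and let $\alpha_n$ and $\beta_n$ be its infimum and supremum. Since $g$ is within $b/2$ of a constant, (2) gives $\sum_n(\beta_n-\alpha_n)\le d$. The number $q_{n+N}(z)=\mathrm E_zq_n(Y_N)$ lies in $[\alpha_n,\beta_n]$, and by (1) it tends to $0$ as $N\to\infty$. Hence $\alpha_n\le0\le\beta_n$, and $h_m=q_0+\dots+q_{m-1}$ lies in $I=[\sum_n\alpha_n,\sum_n\beta_n]$. □

## 3. Main inequality

**Lemma 2.** *Under (1) and (2), for all $m\ge0$, $z\in\mathcal X^p$ and real $\lambda$,*
$$\mathrm E_ze^{\lambda T_m}\le\exp\left(\lambda h_m(z)+m\lambda^2c^2/8\right).$$

*Proof.* The case $m=0$ is trivial. Assume the bound for $m$ and all $z$. The variable $W=G(Y_1)+h_m(Y_1)$ has mean $h_{m+1}(z)$, and by Lemma 1 it lies in an interval of length $c$. The Markov property, the induction hypothesis and Theorem 1 give, in turn,
$$\mathrm E_ze^{\lambda T_{m+1}}=\mathrm E_z\left[e^{\lambda G(Y_1)}\,\mathrm E_{Y_1}e^{\lambda T_m}\right]\le e^{m\lambda^2c^2/8}\,\mathrm E_ze^{\lambda W}\le e^{\lambda h_{m+1}(z)+(m+1)\lambda^2c^2/8}.\tag{3}$$
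□

Tang's Theorem 2 is the following statement with the larger factor $(R+1)^2$ in place of $(R/2+1)^2$. When $m=0$, read $\exp(-x/0)$ as $0$ if $x>0$ and as $1$ if $x=0$.

**Theorem 2.** *Assume (1) and (2), let $l\le g\le u$, and let $Y_0$ have any distribution. Write $n=mp+k$ with $m\ge0$ and $0\le k<p$, and let $a>0$. If $na\ge(Rp/2+k)b$, then for either sign*
$$\Pr\left(\pm\sum_{i=1}^n\bar g(X_i)\ge na\right)\le\exp\left[\frac{-2\big(na-(Rp/2+k)b\big)^2}{m(R/2+1)^2p^2b^2}\right].\tag{4}$$
*If $(n+p)a\ge R^*$, where $R^*=(Rp/2+p)b$, then for either sign*
$$\Pr\left(\pm\sum_{i=1-p}^n\bar g(X_i)\ge(n+p)a\right)\le\exp\left[\frac{-2(na+pa-R^*)^2}{(m+1)(R/2+1)^2p^2b^2}\right].\tag{5}$$

*Proof.* Replacing $g$ by $-g$ reverses the sign, so consider the plus sign. Let $t\ge0$, $m\ge1$ and $\lambda=4t/(mc^2)$. Markov's inequality, Lemma 2 and $h_m\le d$ give
$$\Pr(T_m\ge d+t)\le e^{-\lambda t+m\lambda^2c^2/8}=e^{-2t^2/(mc^2)},\tag{6}$$
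first for each starting point and then, by integration, for any law of $Y_0$. The bound $e^{-2t^2/(mc^2)}$ also holds for $m=0$, because $T_0=0$.

Each term $\bar g(X_i)$ is at most $u-\pi(g)\le b$, and each term $-\bar g(X_i)$ is at most $\pi(g)-l$. Hence $\sum_{i=1}^n\bar g(X_i)\le T_m+kb$, and
$$\sum_{i=1-p}^n\bar g(X_i)=T_{m+1}+\sum_{i=1-p}^0\bar g(X_i)-\sum_{i=n+1}^{(m+1)p}\bar g(X_i)\le T_{m+1}+pb,$$
since each of the last two sums has at most $p$ terms. Recall that $c=(R/2+1)pb$. Now (4) is obtained from (6) with $t=na-d-kb$, and (5) from (6) for $m+1$ blocks with $t=(n+p)a-d-pb$. □

**Remark 1.** The shift $d$ in (6) cannot be lowered in general. Take $p=1$, $X_{i+1}=\max(X_i-1,0)$ on $\{0,\dots,N+1\}$ with $N\ge1$, and $g=1_{\{x>0\}}$. Then $\pi=\delta_0$, and (2) holds with $R=2N$. Starting from $N+1$, one has $T_m=N=d$ for all $m\ge N$. The example also shows that the theorem, in either Tang's form or this one, fails if $R$ is computed with the halved norm $\sup_A|\mu(A)|$.

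## 4. Application

For slowly mixing processes the dependence on $R$ matters. Bounds linear in a mixing or relaxation time are known in other settings; see León and Perron (2004) and Paulin (2015). Under (1) and (2), such a bound comes from the same induction with $e^{\lambda h_m}$ replaced by an affine function of $h_m$. Comparison with a positive test function is a standard device, as in Donsker and Varadhan (1975).

**Corollary 3.** *Under the assumptions of Theorem 2, inequalities (4) and (5) also hold with $4(R+1)$ in place of $(R/2+1)^2$.*

*Proof.* Let $\lambda\ge0$, $B=pb$ and $\kappa=\lambda^2(R+1)B^2/2$. With $s=p(\pi(g)-l)\in[0,B]$, we have $-s\le G\le B-s$. Put $L=s-\min I\ge0$. We claim that
$$(1+\lambda L)\,\mathrm E_ze^{\lambda T_m}\le e^{m\kappa}\big(1+\lambda L+\lambda h_m(z)\big).\tag{7}$$
This is an equality for $m=0$. Assume it for $m$, and let
$$x=\lambda\big(L+h_m(Y_1)\big),\qquad y=x+\lambda G(Y_1).$$
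By Lemma 1, $x,y\ge0$, $x\le\lambda(s+d)$ and $y-x\le\lambda(B-s)$. Therefore
$$y^2-x^2\le\lambda^2(B-s)(B+s+2d)\le\lambda^2B(B+2d)=2\kappa,$$
and
$$\log\frac{e^{y-x}(1+x)}{1+y}=\int_x^y\frac{v\,\mathrm dv}{1+v}\le\max\left\{0,\frac{y^2-x^2}{2}\right\}\le\kappa.$$
Conditioning on $Y_1$ as in (3) gives
$$(1+\lambda L)\,\mathrm E_ze^{\lambda T_{m+1}}\le e^{m\kappa}\,\mathrm E_z\left[e^{y-x}(1+x)\right]\le e^{(m+1)\kappa}\,\mathrm E_z(1+y).$$
Since $\mathrm E_zy=\lambda L+\lambda h_{m+1}(z)$, this proves (7).

By (7) and $h_m\le d$,
$$\mathrm E_ze^{\lambda T_m}\le(1+\lambda d)e^{m\kappa}\le e^{\lambda d+m\kappa}.$$
Thus (6) holds with $4(R+1)B^2$ in place of $c^2$, and the rest of the proof of Theorem 2 is unchanged. □

This argument does not use Theorem 1. For $R\ge3$ it already implies Tang's inequality, because then $4(R+1)\le(R+1)^2$.

**Example 1.** Tang uses his inequality to construct the tests needed in the consistency theory of Schwartz (1965). Suppose that a family of transition laws satisfies (1) and (2) with a common $R$. Let $0\le g\le1$ and $0<\epsilon\le1$. To test a member with invariant law $\pi_0$ against all members with $\pi(g)\ge\pi_0(g)+\epsilon$, reject when
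$$\frac1n\sum_{i=1}^ng(X_i)>\pi_0(g)+\frac\epsilon2.$$
If $n\ge4(R/2+1)p/\epsilon$, then $n\epsilon/2-(Rp/2+k)\ge n\epsilon/4$. Apply (4) and Corollary 3 with $a=\epsilon/2$, and use $m\le n/p$. Both error probabilities are then at most
$$\exp\left[\frac{-n\epsilon^2}{8p\,\min\{(R/2+1)^2,\,4(R+1)\}}\right].$$

## Appendix

*Proof of Theorem 1.* This is the standard argument. The function $\psi(\lambda)=\log\mathrm Ee^{\lambda W}$ satisfies $\psi(0)=0$ and $\psi'(0)=\mathrm EW$. Its second derivative is the variance of $W$ under the probability measure with density $e^{\lambda W-\psi(\lambda)}$. Since $W$ is within $c/2$ of a constant, this variance is at most $c^2/4$. Taylor's formula gives the result. □
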